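\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\mathcal{R}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\jz}{\langle z\rangle}

\begin{document}

\title{Physics Informed Neural Networks (PINNs) for approximating\\
the Camassa--Holm equation beyond wave breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
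\maketitle

\begin{abstract}
We determine when physics informed neural networks (PINNs) can approximate singular solutions of the periodic Camassa--Holm equation, for arbitrary $H^1$ data and final times. The standard loss bounds the error, with a constant independent of the network, and it can be driven to zero exactly up to the first wave breaking. Measuring the residual weakly does not help: in every Sobolev norm the loss either stays away from zero or admits false limits, and we find the sharp threshold between these failures. The obstruction disappears if the network is given a second output. We prove that minimizers of the resulting fully discrete loss converge to the conservative solution through wave breaking. For data in $H^{1+\sigma}$, networks of bounded depth with $n$ weights achieve every rate $n^{-\sigma'}$ with $\sigma'<\sigma$.
\end{abstract}

\section{Introduction}
A physics informed neural network (PINN) approximates the solution of a PDE by minimizing the residual of the equation at a set of training points \cite{RPK}. The error analysis of this method, see \cite{MM,DM} and references therein, rests on two properties. The loss must be \emph{reliable}, so that a small loss forces a small error, and \emph{attainable}, so that some network has a small loss. Both are usually deduced from the smoothness of the solution. At the shocks of a conservation law the standard loss is no longer attainable \cite{CG}, and the established remedy is a weak or entropy formulation \cite{wPINN,CLL}.

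For nonlinear dispersive PDEs, error estimates were obtained by Bai, Koley, Mishra and Molinaro \cite{BKMM}; see \cite{FMV} for later work on generalized KdV equations. One of their examples is the Camassa--Holm equation \cite{CH}, whose most characteristic solutions are singular. Its solitons, the \emph{peakons}, have corners. Moreover, smooth waves can \emph{break}, i.e., their slope can tend to $-\infty$ in finite time \cite{CE}, after which they continue as \emph{conservative solutions} in $H^1$ \cite{BC,HR,BCZ}. The estimate \cite[Theorem 4.2]{BKMM} requires a $C^3$ solution, and its constants grow with the derivatives of the trained network. The authors did not expect their algorithm to compute peakons, and they left singular solutions as an open problem, to be approached by weak formulations. PINNs have been tested numerically on peakons \cite{WY}, but we know of no error analysis for them, nor for breaking waves.

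Here we solve this problem for conservative solutions with periodic boundary conditions. Let $u_0\in H^1$ and $T>0$ be arbitrary, and let $T^*$ be the time at which the solution first breaks. We prove the following.
\begin{itemize}
\item \emph{The standard PINN works exactly until the wave breaks.} Its loss always bounds the error, with a constant that depends only on $\|u_0\|_{H^1}$ and $T$ (Theorem \ref{thm:stab}). The infimum of the loss is zero if and only if $T\le T^*$, a case which includes peakons. For $T>T^*$, all networks with bounded loss stay a fixed distance away from the solution (Theorem \ref{thm:one}).
\item \emph{Changing the norm of the residual cannot repair this.} With the residual in $L^p(0,T;H^{-s,p})$, $1<p<\infty$, the loss is reliable if and only if
\begin{equation}\label{eq:star}
s\le 1\qquad\text{and}\qquad s<2-\frac{3}{2p},
\end{equation}
and in all these cases it has a positive lower bound after breaking (Theorems \ref{thm:stab}, \ref{thm:one} and \ref{thm:weak}). For losses that are $L^1$ in time, every continuous spatial seminorm fails (Theorem \ref{thm:any}).
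\item \emph{One more output repairs it.} Let the network also produce a density $\rho$, whose exact value is zero, and train it with the pointwise residuals of the two-component Camassa--Holm system. Then minimizers of the discrete loss converge for every $u_0\in H^1$ and every $T$. If $u_0\in H^{1+\sigma}$ and $\sigma'<\sigma$, the loss and the error are $O(n^{-\sigma'})$ with $n$ weights, bounded depth and polynomially many training points (Theorems \ref{thm:net} and \ref{thm:conv}). For the loss, no exponent larger than $\sigma$ is possible even at time zero.
\end{itemize}

The mechanism is simple. Along each characteristic, a square root of the Jacobian of the flow solves a linear second order ODE. For the conservative solution, this root changes sign when the wave breaks. For a smooth velocity field it stays positive, and a reliable loss detects the difference. With a second output the root becomes complex and can pass around the origin.

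Several ingredients come from earlier work. Our Lagrangian system is that of \cite{BC,HR}, written in square root variables as in \cite{Lee} and, for the Hunter--Saxton system, \cite{Len}. Metrics in which exact conservative solutions are stable were built in \cite{BF,CGH}, whereas we compare a solution with an arbitrary smooth function. The space-time integrability of the slope behind \eqref{eq:star} is adapted from \cite{XZ}. Most importantly, Grunert, Holden and Raynaud \cite{GHR1,GHR2} proved that solutions of the two-component system \cite{CI} with positive density stay smooth, and tend to the conservative solution as the density vanishes. This is the origin of our second output. Auxiliary outputs have also been used for shocks in \cite{ZM}.

Section \ref{sec:pde} collects what we need about the equation. In section \ref{sec:pinn} we describe the PINNs and estimate their generalization error. Networks with one and two outputs are studied in sections \ref{sec:one} and \ref{sec:two}, and section \ref{sec:disc} discusses the results.

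\section{Camassa--Holm equation}\label{sec:pde}
\subsection{The underlying PDE}
Let $\T=\R/\mathbb Z$ and $\Omega_T=\T\times[0,T]$. We consider
\begin{equation}\label{eq:CH}
u_t-u_{txx}+3uu_x=2u_xu_{xx}+uu_{xxx},\qquad u(\cdot,0)=u_0\in H^1(\T).
\end{equation}
An additional term $2\kappa u_x$ on the left is removed by passing to $u(x-\kappa t,t)+\kappa$. The Green function $G$ of $1-\partial_x^2$ on $\T$ agrees on $[0,1]$ with $g(x)=\cosh(x-\frac12)/(2\sinh\frac12)$. With
\[
\Pi[v,\rho]=G*\big(v^2+\tfrac12v_x^2+\tfrac12\rho^2\big),\qquad \Pi[v]=\Pi[v,0],
\]
equation \eqref{eq:CH} is the case $\rho=0$ of the two-component system
\begin{equation}\label{eq:2CH}
v_t+vv_x+\Pi[v,\rho]_x=0,\qquad \rho_t+(v\rho)_x=0.
\end{equation}
We use the following Lagrangian form of \eqref{eq:2CH}, with a constant initial density $\delta\in\R$. The unknowns $y,U$ are real, $a,b$ are complex, and $y-\xi,U,a,b$ are periodic in the label $\xi$:
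\begin{equation}\label{eq:lag}
y_t=U,\quad U_t=-Q,\quad a_t=\tfrac12b,\quad b_t=Sa,\qquad (y,U,a,b)|_{t=0}=(\xi,u_0,1,u_0'+i\delta).
\end{equation}
Here $S=U^2-P$ and, with $h=U^2|a|^2+\frac12|b|^2$,
\begin{equation}\label{eq:PQ}
P(\xi)=\int_{\xi-1}^{\xi}g\big(y(\xi)-y(\xi')\big)h(\xi')\,d\xi',\qquad
Q(\xi)=\int_{\xi-1}^{\xi}g'\big(y(\xi)-y(\xi')\big)h(\xi')\,d\xi'.
\end{equation}
The next result is known in other variables \cite{HR,GHR2}. We include the short proof.

\begin{theorem}\label{thm:lag}
System \eqref{eq:lag} has a unique solution with $(y-\xi,U,a,b)\in C^\infty(\R;X)$, where $X=W^{1,1}\times W^{1,1}\times L^2\times L^2$. It depends continuously on $(u_0,\delta)\in H^1\times\R$. On bounded time intervals, each time derivative of $y-\xi,U,P,Q$ is bounded in $L^\infty$ in terms of $\|u_0\|_{H^1}+|\delta|$. Moreover,
\begin{equation}\label{eq:id}
y_\xi=|a|^2,\quad U_\xi=\re(\bar ab),\quad \im(\bar ab)=\delta,\quad P_\xi=Qy_\xi,\quad Q_\xi=Py_\xi-h.
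\end{equation}
\end{theorem}
\begin{proof}
The last two identities follow by differentiating \eqref{eq:PQ}. As $g$ is a sum of exponentials and $W^{1,1}$ is a Banach algebra, the right-hand side of \eqref{eq:lag} is a smooth vector field on $X$, with derivatives bounded on bounded sets. This gives a local solution. The differences $d_1=y_\xi-|a|^2$ and $d_2=U_\xi-\re(\bar ab)$ satisfy $\partial_td_1=d_2$ and $\partial_td_2=-Pd_1$, so they vanish. Also
\[
\partial_t\im(\bar ab)=0,\qquad \partial_t\big(U^2|a|^2+|b|^2\big)=\partial_\xi(U^3-2PU).
\]
Hence $E_0=\int_0^1(U^2|a|^2+|b|^2)\,d\xi$ is conserved, and $\|U\|_\infty^2\le\int_0^1(U^2y_\xi+2|UU_\xi|)\,d\xi\le2E_0$. The arguments of $g$ in \eqref{eq:PQ} lie in $[0,1]$, so $|P|+|Q|+|S|\le CE_0$. The solution therefore stays bounded in $X$ on bounded time intervals, and all claims follow.
\end{proof}

For $\delta=0$, the functions $a,b$ are real and $(y,U,U^2a^2+b^2)$ is, up to relabeling, the Lagrangian solution of \cite{HR}. We recall from \cite{BC,HR} that $u(y(\xi,t),t)=U(\xi,t)$ then defines a continuous function $u$, the \emph{conservative solution} of \eqref{eq:CH}. It satisfies $\|u(t)\|_{H^1}\le\|u_0\|_{H^1}$, with equality for a.e.\ $t$, and
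\begin{equation}\label{eq:cons}
u_t+uu_x+\Pi[u]_x=0,\qquad (u^2+u_x^2)_t+\big(uu_x^2+2u\,\Pi[u]\big)_x=0
\end{equation}
in the sense of distributions. From now on $u$ denotes this solution.

\subsection{Wave breaking}
The \emph{breaking time} of $u$ is
\[
T^*=\sup\big\{t\ge0:\ u_x\text{ is essentially bounded below on }\T\times(0,t)\big\}\in[0,\infty].
\]
For a peakon, or a multipeakon whose amplitudes have one sign, $|u_x|\le|u|$ and so $T^*=\infty$.

\begin{lemma}\label{lem:ric}
If $q\in C^1([0,T))$ solves $q'=-\frac12q^2+F$ and $\|F\|_{L^1(0,T)}\le K$, then $q(t)\ge-2K-8/(T-t)$.
\end{lemma}
\begin{proof}
Suppose that this fails at $t$. The function $\hat q(\tau)=q(\tau)-\int_t^\tau F$ is nonincreasing. Hence $\hat q<-2K$ and $|q|\ge|\hat q|/2$ on $[t,T)$, which gives $(1/\hat q)'\ge1/8$. Since $1/\hat q(t)>-(T-t)/8$, the negative function $1/\hat q$ would reach zero before $T$.
\end{proof}

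\begin{lemma}\label{lem:break}
Let $\delta=0$.
\begin{itemize}
\item[(i)] If $T<T^*$, there is $M\geq 0$ such that, for a.e.\ $\xi$, we have $a>0$ and $b/a\ge-M$ on $[0,T]$.
\item[(ii)] If $T>T^*$, there is $t\le T$ such that $a(\cdot,t)<0$ on a set of positive measure.
\item[(iii)] For every $T>0$ there is a smooth $u_0$ with $T^*<T$.
\end{itemize}
\end{lemma}
\begin{proof}
As $y(\cdot,t)$ is continuous, nondecreasing and onto, $u+Mx$ is nondecreasing if and only if $U+My$ is. Thus $u_x(\cdot,t)\ge-M$ a.e.\ is equivalent to $ab\ge-Ma^2$ a.e. In case (i) this gives $(a^2)_t\ge-Ma^2$ for a.e.\ $\xi$, and the claim follows.

If (ii) failed, then $a(\xi,\cdot)\ge0$ on $[0,T]$ for a.e.\ $\xi$. At an interior zero we would have $a=b=0$, which the linear equations for $(a,b)$ exclude. So $q=b/a$ solves $q'=-\frac12q^2+S$ on $[0,T)$, and Lemma \ref{lem:ric} gives $T^*\ge T$, a contradiction.

Finally, if $T^*\ge T$, then (i) and Lemma \ref{lem:ric} bound $u_0'$ from below in terms of $T$ and $\|u_0\|_{H^1}$. Some smooth function in the unit ball of $H^1$ violates this bound, which proves (iii).
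\end{proof}

\subsection{Smooth solutions}
Fix $\varphi\in C_c^\infty(-1,1)$ with $\int\varphi=1$. We write $\varphi_\eps=\eps^{-1}\varphi(\cdot/\eps)$ and $u_0^\eps=\varphi_\eps*u_0$.

\begin{lemma}\label{lem:smooth}
Let $0<\eps\le1$ and $0\le\delta\le1$. The solution of \eqref{eq:lag} with data $(u_0^\eps,\delta)$ is smooth. On bounded time intervals it satisfies
\begin{equation}\label{eq:der}
|\partial_\xi^j\partial_t^l(y-\xi,U,P,Q)|\le C_{jl}\,\eps^{-j},\qquad
|\partial_\xi^j\partial_t^l(a,b)|\le C_{jl}\,\eps^{-j-1/2},\qquad y_\xi\ge c\,\delta^2\eps,
\end{equation}
with constants that depend on $u_0$ only through $\|u_0\|_{H^1}$. Suppose that $y_\xi>0$ for $0\le t\le T$, and let $\Xi(\cdot,t)$ be the inverse of $y(\cdot,t)$. Then
\begin{equation}\label{eq:bar}
\bar v=U(\Xi,t),\qquad \bar\rho=\delta/y_\xi(\Xi,t)
\end{equation}
is a smooth solution of \eqref{eq:2CH} on $\Omega_T$ with initial data $(u_0^\eps,\delta)$.
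\end{lemma}
\begin{proof}
We obtain the existence and continuity of the derivatives, and their bounds, by induction on $j$. For $j=0$, the first bound is part of Theorem \ref{thm:lag}. The first bound up to order $j$ implies the second up to order $j$, because $(a,b)$ solves a linear ODE with coefficient $S$ and $|\partial_\xi^jb(\cdot,0)|\le C\eps^{-j-1/2}$. Both together give the first bound of order $j+1$, because \eqref{eq:id} expresses $y_\xi,U_\xi,P_\xi,Q_\xi$ quadratically in $(a,b)$. The lower bound follows from $|a||b|\ge\delta$.

By \eqref{eq:id}, $b/a=(\bar v_x+i\bar\rho)\circ y$. A change of variables in \eqref{eq:PQ} gives $Q=\Pi[\bar v,\bar\rho]_x\circ y$, so $U_t=-Q$ is the first equation in \eqref{eq:2CH}. The second follows from $\bar\rho=\delta\,\Xi_x$ and $\Xi_t+\bar v\,\Xi_x=0$.
\end{proof}

\section{PINNs for the Camassa--Holm equation}\label{sec:pinn}
\subsection{Neural networks and quadrature rules}
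We use feedforward networks with the activation $\tanh$, the input $(\cos2\pi x,\sin2\pi x,t)$ and the output $(v,\rho)$. They are periodic, so there is no spatial boundary residual. A network \emph{with one output} is one with $\rho\equiv0$. Let $\net(L,n,B)$ be the set of networks with at most $L$ hidden layers and at most $n$ nonzero weights and biases, each of modulus at most $B$.

The training set consists of $N$ points $x_j^{tb}\in\T$ and $N$ points $(x_j,t_j)\in\Omega_T$, with positive quadrature weights $w_j^{tb}$ and $w_j^{int}$. We assume that, for some $\alpha>0$, both rules integrate each $C^2$ function $F$ with an error of at most
\begin{equation}\label{eq:quad}
C_{quad}\|F\|_{C^2}N^{-\alpha}.
\end{equation}
Midpoint rules and Sobol points have this property.

\subsection{Residuals}
For smooth functions $v,\rho$ on $\Omega_T$, the interior residuals are
\begin{equation}\label{eq:res}
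\res_1=v_t-v_{txx}+3vv_x-2v_xv_{xx}-vv_{xxx}+\rho\rho_x,\qquad \res_2=\rho_t+(v\rho)_x .
\end{equation}
In the proofs we also use
\[
r=G*\res_1=v_t+vv_x+\Pi[v,\rho]_x,
\]
and we write $r[v]$ if $\rho=0$. Let $H^{\sigma,p}(\T)$ be the space with norm $\|(1-\partial_x^2)^{\sigma/2}\cdot\|_{L^p}$, so that $\|\res_1\|_{H^{-s,p}}=\|r\|_{H^{2-s,p}}$.

\subsection{Loss functions}
For $s\in\R$ and $1<p<\infty$ we set
\begin{equation}\label{eq:loss}
\loss_{s,p}(v,\rho)=\|v(0)-u_0\|_{H^1}+\|\rho(0)\|_{L^2}+\|\res_1\|_{L^p(0,T;H^{-s,p})}+\|\res_2\|_{L^2(\Omega_T)} .
\end{equation}
The \emph{standard loss} $\loss_{0,2}(v,0)$ consists of the interior and temporal boundary residuals of \cite{BKMM}. For $s>0$ we obtain weak formulations, in which the residual is tested against functions with $s$ spatial derivatives. The generalization error is $\er_G(v)=\|v-u\|_{L^2(\Omega_T)}$.

\begin{definition}
Fix $T>0$. A loss is \emph{reliable} if, for every $u_0\in H^1$, we have $\er_G\to0$ along every sequence of smooth functions whose loss tends to zero. It is \emph{attainable} if, for every $u_0\in H^1$, its infimum over smooth functions is zero.
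\end{definition}

Networks are dense in $C^k(\Omega_T)$ for every $k$ \cite[Theorem 4.1]{Pin}. So nothing changes if smooth functions are replaced by networks of unrestricted size.

As $u_0'$ need not have point values, we train with mollified data. The training error $\er_T$ is given by
\begin{equation}\label{eq:train}
\er_T^2=\sum_{j=1}^Nw_j^{tb}\Big(|v-u_0^\eps|^2+|v_x-(u_0^\eps)'|^2+\rho^2\Big)(x_j^{tb},0)+\sum_{j=1}^Nw_j^{int}\big(\res_1^2+\res_2^2\big)(x_j,t_j).
\end{equation}

\begin{algorithm}\label{alg}
{\bf A PINN with two outputs for the equation \eqref{eq:CH}.}
\begin{description}
\item[Inputs:] The datum $u_0$, the time $T$, a resolution $\eps$, and the parameters $L,n,B,N$.
\item[Step 1:] Generate the training set and evaluate $u_0^\eps$ and its derivative at the points $x_j^{tb}$.
\item[Step 2:] Minimize \eqref{eq:train} over $\net(L,n,B)$, exactly or approximately, to obtain $(v^*,\rho^*)$.
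\item[Step 3:] Discard $\rho^*$ and return $v^*$.
\end{description}
\end{algorithm}

\subsection{Estimate on the generalization error}
The following estimate assumes no regularity of $u$ beyond finite energy, and no bound on the network.

\begin{theorem}\label{thm:stab}
Let $u_0\in H^1(\T)$ and $T>0$, and let $(s,p)$ satisfy \eqref{eq:star}. There are $c_0,C>0$, depending only on $s,p,T$ and $\|u_0\|_{H^1}$, such that every smooth pair with $\loss_{s,p}(v,\rho)\le c_0$ satisfies
\begin{equation}\label{eq:stab}
\sup_{0\le t\le T}\|v(t)-u(t)\|_{L^2}\le C\,\loss_{s,p}(v,\rho).
\end{equation}
For $(s,p)=(0,2)$, the estimate holds for all smooth pairs.
\end{theorem}
\begin{proof}
Write $\loss=\loss_{s,p}(v,\rho)$ and assume $\loss\le c_0\le1$. We set
\[
z=v_x+i\rho,\qquad \jz=(1+|z|^2)^{1/2},\qquad f=r_x+i\res_2,\qquad \Sigma=v^2-\Pi[v,\rho].
\]
Differentiating the definition of $r$ and using $\Pi_{xx}=\Pi-v^2-\frac12|z|^2$, we find
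\begin{equation}\label{eq:z}
z_t+vz_x=-\tfrac12z^2+\Sigma+f .
\end{equation}

\emph{Step 1: The work done by the residual.} We claim that, for some $\gamma\in(2,3)$ and all $\tau\le T$,
\begin{equation}\label{eq:work}
I(\tau):=\int_0^\tau\Big(\|r\|_\infty+\int_\T\jz|f|\,dx\Big)dt\le C\loss\Big(1+\sup_{t\le\tau}\|z(t)\|_{L^2}+\|z\|_{L^\gamma(\Omega_\tau)}\Big).
\end{equation}
Since $s\le1$, the loss controls $r$ in $L^p(0,T;W^{1,p})$. This bounds the first term, and the contribution of $\res_2$ is bounded by the Cauchy--Schwarz inequality. It remains to estimate $\iint\jz|r_x|$. Primes on exponents denote H\"older conjugates. If $p>3/2$, we take $\gamma\ge p'$ and use H\"older's inequality. If $p\le3/2$, then $p'>\gamma$. By interpolation, the bracket on the right of \eqref{eq:work} then controls $\jz$ in $L^{p'}(0,\tau;L^k)$, where
\[
\frac1k=\frac12-\frac{\gamma-2}{2p'}\longrightarrow\frac1{2p}\qquad\text{as }\gamma\to3 .
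\]
By \eqref{eq:star}, we have $1-s>1/p-1/k'$ for $\gamma$ close to $3$. Hence $H^{1-s,p}\subset L^{k'}$, and H\"older's inequality applies again.

\emph{Step 2: A priori bounds.} The energy $E(t)=\int_\T(v^2+|z|^2)\,dx$ satisfies
\begin{equation}\label{eq:en}
E'=2\int_\T(v\res_1+\rho\res_2)\,dx=2\int_\T\big(vr+\re(\bar zf)\big)\,dx,
\end{equation}
and $E(0)\le E_1:=(\|u_0\|_{H^1}+1)^2$. Suppose that $E\le E_1+1$ on $[0,\tau]$, so that $|v|+|\Sigma|\le C$ there. The function $\Psi(z)=\jz^{\gamma-2}\re z$ obeys $|\Psi|\le\jz^2$ and $|D\Psi|\le2\jz$. From \eqref{eq:z} we compute
\begin{align*}
\frac{d}{dt}\int_\T\Psi(z)\,dx
&=\int_\T\frac{|z|^2\jz^{\gamma-2}}2\Big(1-(\gamma-2)\frac{(\re z)^2}{\jz^2}\Big)dx+\int_\T D\Psi(z)(\Sigma+f)\,dx\\
&\ge\frac{3-\gamma}2\int_\T|z|^\gamma dx-2\int_\T\jz\big(|\Sigma|+|f|\big)\,dx .
\end{align*}
Integration in time and \eqref{eq:work} give $\|z\|_{L^\gamma(\Omega_\tau)}^\gamma\le C(1+\|z\|_{L^\gamma(\Omega_\tau)})$. Hence $\|z\|_{L^\gamma(\Omega_\tau)}\le C$ and $I(\tau)\le C\loss$, and \eqref{eq:en} yields $E(\tau)\le E(0)+C\loss$. For small $c_0$, a continuity argument shows that
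\begin{equation}\label{eq:apr}
\sup_{t\le T}E(t)\le E(0)+C\loss\le E_1+1,\qquad I(T)\le C\loss .
\end{equation}

\emph{Step 3: Comparison along characteristics.} Let $\tilde y$ be the flow of $v$, with $\tilde y(\xi,0)=\xi$, and define
\begin{equation}\label{eq:tilde}
\tilde U=v\circ\tilde y,\qquad \tilde a=\exp\Big(\frac12\int_0^tz\circ\tilde y\,dt'\Big),\qquad \tilde b=(z\circ\tilde y)\,\tilde a .
\end{equation}
Then $\tilde y_\xi=|\tilde a|^2$. The functions $\tilde P,\tilde Q,\tilde S$ formed from these variables are the compositions of $\Pi[v,\rho]$, $\Pi[v,\rho]_x$, $\Sigma$ with $\tilde y$. By \eqref{eq:z},
\[
\tilde y_t=\tilde U,\qquad \tilde U_t=-\tilde Q+r\circ\tilde y,\qquad \tilde a_t=\tfrac12\tilde b,\qquad \tilde b_t=(\tilde S+f\circ\tilde y)\,\tilde a .
\]
Let $(y,U,a,b)$ solve \eqref{eq:lag} with $\delta=0$. The bound on $I(T)$ controls quadratic quantities in $L^1$, but we must also keep track of the sign of $a$. We therefore use
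\[
Z=(a,b)\in\mathbb C^2,\qquad W=\Phi(Z):=|Z|Z,
\]
and likewise $\tilde Z,\tilde W$. The map $\Phi$ is $C^1$, with $|D\Phi(Z)|\le2|Z|$. Consider the quantities
\[
|a|^2,\qquad |b|^2,\qquad F_0=D\Phi(Z)(\tfrac12b,0),\qquad F_1=D\Phi(Z)(0,a)
\]
as functions of $W$. They are positively homogeneous of degree one and smooth away from the origin, hence globally Lipschitz. We have
\[
W_t=F_0(W)+SF_1(W),\qquad \tilde W_t=F_0(\tilde W)+\tilde SF_1(\tilde W)+\Theta,
\]
where $|\Theta|\le2|\tilde Z||\tilde a||f\circ\tilde y|=2\big((\jz|f|)\circ\tilde y\big)\tilde y_\xi$. Define
\[
D(t)=\|y-\tilde y\|_\infty+\|U-\tilde U\|_\infty+\|W-\tilde W\|_{L^1(\T)} .
\]
By the energy bounds, $W,\tilde W$ are bounded in $L^1$, and $U,\tilde U,S,\tilde S$ in $L^\infty$. Thus \eqref{eq:PQ} gives $|P-\tilde P|+|Q-\tilde Q|+|S-\tilde S|\le CD$. Subtracting the two systems, we obtain
\[
D(t)\le D(0)+C\int_0^tD\,dt'+2I(T).
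\]
Moreover, $D(0)\le C\loss$ since $|W-\tilde W|\le2(|Z|+|\tilde Z|)|Z-\tilde Z|$. By Gronwall's inequality and \eqref{eq:apr},
\begin{equation}\label{eq:D}
\sup_{t\le T}D(t)\le C\loss .
\end{equation}

\emph{Step 4: Conclusion.} At $x=\tilde y(\xi,t)$ we have
\[
|v(x,t)-u(x,t)|\le|\tilde U-U|+|u(y(\xi,t),t)-u(x,t)|\le D+\int_{x-D}^{x+D}|u_x|\,dx' .
\]
Hence $\|v-u\|_{L^2}\le(1+2\|u_0\|_{H^1})D$, which proves \eqref{eq:stab}. If $(s,p)=(0,2)$, the first identity in \eqref{eq:en} gives $E^{1/2}\le\|u_0\|_{H^1}+C\loss$ for all smooth pairs. This implies \eqref{eq:stab} for $\loss>c_0$ as well.
\end{proof}

\begin{remark}
By \eqref{eq:apr} and interpolation, the maximum error is $O(\loss^{1/2})$. Furthermore, $E(t)\le\|u(t)\|_{H^1}^2+C\loss$ for a.e.\ $t$. Along a sequence with vanishing loss, we thus have $v(t)\to u(t)$ strongly in $H^1$ and $\rho(t)\to0$ in $L^2$ for a.e.\ $t$.
\end{remark}

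\section{PINNs with one output}\label{sec:one}
\subsection{Strong residuals}
\begin{theorem}\label{thm:one}
Let $u_0\in H^1(\T)$ and let $(s,p)$ satisfy \eqref{eq:star}. Then
\[
\inf_{v\in C^\infty(\Omega_T)}\loss_{s,p}(v,0)=0\qquad\text{if and only if}\qquad T\le T^* .
\]
If $T>T^*$, then for every $\Lambda>0$ there is $c>0$ such that $\er_G(v)\ge c$ for all smooth $v$ with $\loss_{0,2}(v,0)\le\Lambda$.
\end{theorem}
\begin{proof}
Let $T>T^*$. As $\rho=0$, the function $\tilde a$ in \eqref{eq:tilde} is positive. Comparing first components, we get $|W-\tilde W|\ge\min(a,0)^2$. So \eqref{eq:D} implies
\begin{equation}\label{eq:floor}
\loss_{s,p}(v,0)\ge\min\Big\{c_0,\ C^{-1}\sup_{t\le T}\int_0^1\min(a,0)^2\,d\xi\Big\},
\end{equation}
and the right-hand side is positive by Lemma \ref{lem:break}(ii).

Suppose in addition that $\loss_{0,2}(v,0)\le\Lambda$. By \eqref{eq:en} and $\|r_x\|_\infty\le\|\res_1\|_{L^2}$, we have $\int_0^T\|\Sigma+r_x\|_\infty dt\le K$, with $K$ depending only on $\Lambda,T,u_0$. Lemma \ref{lem:ric}, applied to \eqref{eq:z} along characteristics, gives
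\[
v_x\ge-2K-8/(T-t).
\]
The functions that satisfy this inequality in the sense of distributions form a closed subset of $L^2(\Omega_T)$. It does not contain $u$, because $T^*<T$. This proves the last claim.

Now let $T<T^*$ and choose $\varphi\ge0$. We mark the solution of \eqref{eq:lag} with data $(u_0^\eps,0)$ by a superscript $\eps$. By Theorem \ref{thm:lag}, $S$ is continuous and $S^\eps\to S$ uniformly, so that
\[
\mu_\eps:=\sup\big\{|S^\eps(\xi,t)-S(\xi',t)|:\ |\xi-\xi'|\le\eps,\ 0\le t\le T\big\}\longrightarrow0 .
\]
Fix $\xi$. As $(u_0^\eps)'(\xi)$ is an average of $u_0'$, there is a label $\xi'$ with $|\xi-\xi'|\le\eps$ and $u_0'(\xi')\le(u_0^\eps)'(\xi)$ at which Lemma \ref{lem:break}(i) holds. Put $q=(b/a)(\xi',\cdot)\ge-M$ and $\mu(t)=\mu_\eps e^{(M+2)t}$. For small $\eps$ we have $\mu\le1$, and therefore
\[
(q-\mu)'+\tfrac12(q-\mu)^2=S(\xi',t)-(M+2+q)\mu+\tfrac12\mu^2\le S^\eps(\xi,t).
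\]
By comparison, $(b^\eps/a^\eps)(\xi,t)\ge q-\mu\ge-M-1$ as long as $a^\eps(\xi,\cdot)$ stays positive. Consequently
\begin{equation}\label{eq:jac}
y^\eps_\xi=(a^\eps)^2\ge e^{-(M+1)T}\qquad\text{on }\Omega_T .
\end{equation}
Lemma \ref{lem:smooth} now provides a smooth solution of \eqref{eq:CH} on $\Omega_T$, whose loss is $\|u_0^\eps-u_0\|_{H^1}\to0$.

Finally, let $T=T^*$. For $0<\lambda<1$, the datum $\lambda u_0$ has the solution $\lambda u(x,\lambda t)$, with breaking time $T^*/\lambda>T$. We apply the previous case to it and let $\lambda\to1$.
\end{proof}

The second part of the theorem shows that after breaking, no minimizing sequence of the standard loss converges to $u$, however large the networks are.

\subsection{Weak residuals}
All the remaining Sobolev norms allow waves to appear out of nothing.

\begin{theorem}\label{thm:weak}
Let $T>0$, $1<p<\infty$ and $u_0=0$, and suppose that \eqref{eq:star} fails. Then there are smooth $v_n$ with $\loss_{s,p}(v_n,0)\to0$ that converge in $L^2(\Omega_T)$ to a nonzero function. If $s>1$, the limit can be any smooth function that has zero spatial mean and vanishes near $t=0$.
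\end{theorem}
\begin{proof}
We construct $v_n$ with $v_n(0)=0$ and $r[v_n]\to0$ in $L^p(0,T;H^{2-s,p})$.

\emph{Case 1: $s>1$.} We add a fast oscillation, in the manner of \cite{Nash}. Let $\bar u$ be smooth, with zero mean, and zero for $t\le t_0$, where $t_0>0$. Its residual has zero mean, so $r[\bar u]=-\frac12G_x*\nu$ for a smooth $\nu$ that vanishes for $t\le t_0$. Take $c>\max|\nu|$ and a smooth $\chi(t)$ with $\chi(0)=0$ and $\chi=1$ for $t\ge t_0$. Let $\phi$ solve $\phi_t+\bar u\phi_x=0$ with $\phi(x,0)=x$. We set
\[
A=\chi\sqrt{2(\nu+c)},\qquad \omega_n=\frac{A}{2\pi n\phi_x}\sin(2\pi n\phi),\qquad v_n=\bar u+\omega_n .
\]
These functions are smooth and periodic, and $r[\bar u]=-G_x*(A^2/4)$. Hence
\[
r[v_n]=(\partial_t+\bar u\partial_x)\omega_n+\omega_n\partial_xv_n+G_x*\Big(2\bar u\omega_n+\omega_n^2+\bar u_x\partial_x\omega_n+\tfrac12(\partial_x\omega_n)^2-\tfrac14A^2\Big).
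\]
The first two terms are $O(1/n)$ and have bounded $x$-derivatives. The bracket equals
\[
\bar u_xA\cos(2\pi n\phi)+\tfrac14A^2\cos(4\pi n\phi)+O(1/n).
\]
Its convolution with $G_x$ is $O(1/n)$, by an integration by parts, and has a bounded $x$-derivative. By interpolation, $\|r[v_n]\|_{H^{\sigma,p}}\le Cn^{\sigma-1}$ for $0\le\sigma<1$, uniformly in time. This suffices, as $2-s<1$.

\emph{Case 2: $2-\frac3{2p}\le s\le1$.} It is enough to work in $H^{\sigma,p}$ with $\sigma=\frac3{2p}\ge2-s$. Note that $\frac1p<\sigma<1+\frac1p$. We start from the familiar peakon--antipeakon pair that emerges from a point, see \cite{BF},
\[
\bar u(x,\tau)=m(\tau)\big(G(x-d(\tau))-G(x+d(\tau))\big).
\]
It satisfies $r[\bar u]=0$ if $d'=mk(d)$ and $m'=m^2G'(2d)$, where $k(d)=G(0)-G(2d)$ is comparable to $d$ on $[0,\frac14]$. These equations hold if $m=c/\sqrt{k(d)}$ and $d'=c\sqrt{k(d)}$. We take the solution with $d(0)=0$ and $d>0$ for $\tau>0$, and choose $c>0$ so small that $d\le\frac14$ on $[0,T+1]$. Then $d\le C\tau^2$. As $G'$ has bounded variation, $G$ lies in the Besov space $B^{1+1/p}_{p,\infty}$. A dyadic decomposition gives
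\begin{equation}\label{eq:pair}
\|\bar u(\tau)\|_{H^{\sigma,p}}\le Cm\sum_{j\ge0}2^{j(\sigma-1-1/p)}\min(1,2^jd)\le Cm\,d^{1+1/p-\sigma}\le C\tau^{1-1/p}.
\end{equation}

We switch this solution on logarithmically. Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Define
\[
\lambda(t)=\chi\Big(2+\frac{\log t}n\Big),\qquad \tau(t)=e^{-2n}+\int_0^t\lambda,\qquad V_n(x,t)=\lambda(t)\,\bar u(x,\tau(t)).
\]
Then $V_n$ vanishes near $t=0$, and $V_n\to\bar u$ in $L^2(\Omega_T)$. As the nonlinearity is quadratic, $r[V_n]=\lambda'(t)\bar u(\cdot,\tau(t))$. The support of $\lambda'$ lies in $[e^{-2n},e^{-n}]$, where $\tau\le2t$ and $|\lambda'|\le C/(nt)$. By \eqref{eq:pair},
\[
\int_0^T\|r[V_n]\|_{H^{\sigma,p}}^p\,dt\le\frac C{n^p}\int_{e^{-2n}}^{e^{-n}}\frac{dt}t=Cn^{1-p}\longrightarrow0 .
\]

It remains to smooth $V=V_n$ for fixed $n$. The slope $V_x$ is bounded in $BV(\T)$, uniformly in $t$, and $V^\eps=\varphi_\eps*V$ is smooth on $\Omega_T$. We have
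\[
e_\eps:=r[V^\eps]-\varphi_\eps*r[V]=G_x*h_\eps-c_\eps,
\]
where $h_\eps=(V^\eps)^2+\frac12(V_x^\eps)^2-\varphi_\eps*(V^2+\frac12V_x^2)$ and
\[
c_\eps(x)=\frac12\iint\varphi_\eps(x-x')\varphi_\eps(x-x'')\big(V(x')-V(x'')\big)\big(V_x(x')-V_x(x'')\big)\,dx'dx'' .
\]
The function $h_\eps$ is bounded in $BV$ and tends to zero in $L^1$. Also, $|\partial_x^jc_\eps(x)|$ is at most $C\eps^{1-j}$ times the variation of $V_x$ on $[x-\eps,x+\eps]$, whence $\|\partial_x^jc_\eps\|_{L^1}\le C\eps^{2-j}$. So $e_\eps\to0$ in $L^1$ for each $t$, while $\partial_xe_\eps$ is bounded in $BV$ uniformly in $t$. Thus $e_\eps$ is bounded in $B^{1+1/p}_{p,\infty}$, which embeds compactly in $H^{\sigma,p}$. By dominated convergence, $e_\eps\to0$ in $L^p(0,T;H^{\sigma,p})$. We conclude by taking $v_n=V_n^{\eps}$ with $\eps=\eps(n)$ small.
\end{proof}

By Theorems \ref{thm:one} and \ref{thm:weak} and Lemma \ref{lem:break}(iii), none of the losses $\loss_{s,p}(v,0)$ is both reliable and attainable.

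\subsection{General spatial norms}
One might hope for a better choice of test functions outside the Sobolev scale. For losses that are $L^1$ in time, there is none.

\begin{theorem}\label{thm:any}
Let $T>0$ and let $\|\cdot\|_Y$ be any continuous seminorm on $C^\infty(\T)$. Then the loss with one output
\[
\loss_Y(v;u_0)=\|v(0)-u_0\|_{H^1}+\int_0^T\|\res_1(t)\|_Y\,dt
\]
is not both reliable and attainable, even if only smooth data are considered.
\end{theorem}
\begin{proof}
Put $|\psi|_Y=\|(1-\partial_x^2)\psi\|_Y$, so that $\|\res_1\|_Y=|r[v]|_Y$. Suppose first that $\|\psi\|_{H^1}\le C|\psi|_Y$ for all $\psi$. Then \eqref{eq:work} holds for $\loss_Y$ by the Cauchy--Schwarz inequality. No other property of the residual norm entered the proof of \eqref{eq:floor}. By Lemma \ref{lem:break}(iii), the loss is not attainable.

Otherwise there are smooth $\psi_n$ with $\|\psi_n\|_{H^1}=1$ and $|\psi_n|_Y\to0$. Assume that the loss is reliable and attainable. Fix a smooth nonconstant $u_0$, and let $u_n$ be the conservative solution with datum $u_0+\psi_n$. Using both properties, we find smooth $V_n$ with
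\[
\loss_Y(V_n;u_0+\psi_n)+\|V_n-u_n\|_{L^2(\Omega_T)}\le1/n .
\]
Let $\chi$ be smooth and nonincreasing, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Set $v_n=V_n-\chi(t/\tau)\psi_n$. Then $r[v_n]-r[V_n]+\tau^{-1}\chi'(t/\tau)\psi_n$ vanishes for $t\ge\tau$, and it is bounded in every $C^k(\T)$ uniformly in $\tau$. For $\tau=\tau(n)$ small, we get
\[
\loss_Y(v_n;u_0)\le2/n+|\psi_n|_Y,\qquad \|v_n-u_n\|_{L^2(\Omega_T)}\le2/n .
\]
Reliability now gives $u_n\to u$ in $L^2(\Omega_T)$. The convergence is uniform, because $u_n$ is bounded in $L^\infty(0,T;H^1)\cap W^{1,\infty}(0,T;L^2)$. In particular $\psi_n\rightharpoonup0$ in $H^1$, so $\|u_0+\psi_n\|_{H^1}^2\to\|u_0\|_{H^1}^2+1$.

Along a subsequence, $(\partial_xu_n)^2\rightharpoonup u_x^2+\nu$ for a measure $\nu$ on $\Omega_T$. By conservation of energy, the time marginal of $\nu$ is $dt$. Passing to the limit in the first equation of \eqref{eq:cons} gives $G_x*\nu=0$. Hence $\nu=dx\,dt$, and $\Pi[u_n]\rightharpoonup\Pi[u]+\frac12$ weakly-$*$ in $L^\infty$. The second equation of \eqref{eq:cons} then has the limit
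\[
(u^2+u_x^2+1)_t+\big(uu_x^2+2u\,\Pi[u]+2u\big)_x=0 .
\]
Comparing with \eqref{eq:cons} for $u$, we find $u_x=0$. This contradicts the choice of $u_0$.
\end{proof}

\section{PINNs with two outputs}\label{sec:two}
For $\delta>0$, the pair \eqref{eq:bar} is smooth for all times, and its loss is $\|u_0^\eps-u_0\|_{H^1}+\delta$. So with two outputs, $\loss_{s,p}$ is both reliable and attainable precisely under condition \eqref{eq:star}. We now show that small networks suffice.

\subsection{Estimate on the training error}
The pair \eqref{eq:bar} can vary on scales far below $\eps$, so we do not approximate it on a mesh. Instead, we approximate the Lagrangian variables and let the network invert the flow. Deep networks were used to invert characteristic maps in \cite{RVBP}. Here the inversion must have bounded depth and be accurate in $C^3$. The emulation of products and of partitions of unity by $\tanh$ neurons follows \cite{DLM}.

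\begin{theorem}\label{thm:net}
Let $u_0\in H^1(\T)$, $T>0$, $\eta>0$ and $K\ge1$. There are $L,\beta,\eps_1>0$, depending only on $\eta,K,T,\varphi$ and $\|u_0\|_{H^1}$, such that for $0<\eps\le\eps_1$ the class
\[
\net_\eps=\net(L,\eps^{-1-\eta},\eps^{-\beta})
\]
contains a network with
\begin{equation}\label{eq:net}
\|v(0)-u_0^\eps\|_{C^1}+\|\rho(0)\|_\infty+\|\res_1\|_{L^\infty(\Omega_T)}+\|\res_2\|_{L^\infty(\Omega_T)}\le\eps^K .
\end{equation}
If $T<T^*$ and $\varphi\ge0$, one can take $\rho\equiv0$, with $\eps_1$ depending also on $u_0$.
\end{theorem}
\begin{proof}
As $\eta$ is arbitrary, we may assume $\eta\le1$ and allow $O(\eps^{-1-3\eta})$ weights. Throughout, $\eps$ is small. A quantity is \emph{bounded} if it is $O(1)$ as $\eps\to0$, and \emph{moderate} if it is at most $\eps^{-C}$ for some $C$.

We apply Lemma \ref{lem:smooth} with $\delta=\eps^{K+1}$. For the last assertion we take $\delta=0$ instead and use \eqref{eq:jac}. In both cases $y_\xi\ge\eps^k$ for $0\le t\le T$, where $k=2K+4$. So all derivatives of $\Xi,\bar v,\bar\rho$ are moderate. The residuals of $(\bar v,\bar\rho)$ vanish. Hence it suffices to approximate this pair in $C^3(\Omega_T)$ within an arbitrary prescribed power of $\eps$.

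We first do so by a \emph{circuit}. This is a directed acyclic graph of bounded depth, in which each gate applies one of the following operations to earlier values:
\begin{itemize}
\item an affine combination with moderate coefficients, a product of two values, or $\tanh$;
\item a \emph{special gate} $F(\zeta_1,\zeta_2)$ with bounded arguments, where $F\in C^\infty(\R^2)$ satisfies $|\partial_1^j\partial_2^lF|\le C_{jl}\eps^{-1-j}$ on each compact set.
\end{itemize}
The size of a circuit is its number of edges. By \eqref{eq:der}, the functions $y,y_\xi,U$ are special gates, as is any fixed smooth function. All values in a circuit of moderate size have moderate derivatives with respect to the inputs. In Steps 1 and 2, the input is $(x,t)\in[-2,2]\times[0,T]$.

\emph{Step 1: A rough inverse.} Let $H$ be a function with $H'\ge\eps^k$ and $H(\zeta_*)=0$. Suppose that we have computed $\zeta$ with $|\zeta-\zeta_*|\le\Delta$, where the constant $\Delta$ and its inverse are moderate. With $m=\lceil\eps^{-\eta}\rceil$ and $\Delta'=\Delta/m$, put
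\[
\zeta^+=\zeta-\frac{\Delta'}2\sum_{|j|\le m}\tanh\Big(\frac{H(\zeta+j\Delta')}{\eps^{k+1}\Delta'}\Big).
\]
If $\tanh$ were the sign function, we would have $|\zeta^+-\zeta_*|\le\Delta'/2$. All but at most one of its arguments have modulus at least $1/(2\eps)$. Therefore $|\zeta^+-\zeta_*|\le2\Delta'\le2\eps^\eta\Delta$. A bounded number of such steps reaches any prescribed power of $\eps$.

Apply this to $H(\zeta)=y(\zeta,t)-x$, starting from $\zeta=x$ with $\Delta$ bounded, and call the result $\xi_0$. Then apply it to $H(\zeta)=\zeta y_\xi(\xi_0,t)-1$, starting from $\zeta=0$ with $\Delta=\eps^{-k}$, and call the result $\lambda$. Write $A=y_\xi(\Xi,t)$. With enough steps, this circuit of size $O(\eps^{-\eta})$ achieves
\begin{equation}\label{eq:rough}
|\xi_0-\Xi|\le\eps^{k+7},\qquad |1-\lambda A|\le\eps^2,\qquad |\lambda|\le2\eps^{-k}.
\end{equation}

\emph{Step 2: Accuracy of the derivatives.} Let $\|F\|_*=\max_{j+l\le3}\eps^{\mu(j+l)}\|\partial_x^j\partial_t^lF\|_\infty$. Then $\|F_1F_2\|_*\le8\|F_1\|_*\|F_2\|_*$. Since all derivatives involved are moderate, we can fix $\mu$ so large that the three bounds \eqref{eq:rough} hold in this norm and $\|\Xi\|_*\le C$. We iterate
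\[
\xi_{j+1}=\xi_j-\lambda\big(y(\xi_j,t)-x\big).
\]
By Taylor's formula, the errors $e_j=\xi_j-\Xi$ satisfy
\[
e_{j+1}=(1-\lambda A)e_j-\lambda e_j^2\int_0^1(1-\theta)\,y_{\xi\xi}(\Xi+\theta e_j,t)\,d\theta .
\]
If $\|e_j\|_*\le\eps^{k+7}$, then the integral has norm at most $C\eps^{-5}$, by \eqref{eq:der} and the chain rule. Hence $\|e_{j+1}\|_*\le C\eps^2\|e_j\|_*\le\eps\|e_j\|_*$. By induction, $\|e_J\|_*\le\eps^{k+7+J}$ for every $J$. For $A_J=y_\xi(\xi_J,t)$, it follows that $\|A_J-A\|_*\le C\eps^{k+2+J}$ and $\|1-\lambda A_J\|_*\le C\eps^2$. Consequently the two values
\[
U(\xi_J,t),\qquad \delta\lambda\sum_{j=0}^{J-1}(1-\lambda A_J)^j=\delta\,\frac{1-(1-\lambda A_J)^J}{A_J}
\]
differ from $\bar v$ and $\bar\rho$ by at most $\eps^{J-C}$ in $C^3$, with $C$ independent of $J$. We fix $J$ large, and denote this circuit by $\mathcal C(x,t)$. Its size is $O(\eps^{-\eta})$.

\emph{Step 3: Periodic inputs.} Let $\mathbf x=(\cos2\pi x,\sin2\pi x)$. Fix smooth functions $\chi_1,\chi_2$ on $\R^2$ and $\vartheta_1,\vartheta_2:\R^2\to[-2,2]$ such that $\chi_1(\mathbf x)+\chi_2(\mathbf x)=1$, and $\vartheta_j(\mathbf x)\equiv x$ modulo $1$ whenever $\chi_j(\mathbf x)\neq0$. The circuit $\sum_j\chi_j(\mathbf x)\,\mathcal C(\vartheta_j(\mathbf x),t)$ has the input $(\mathbf x,t)$. Up to constants, it has the same size and accuracy as $\mathcal C$.

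\emph{Step 4: Removal of the special gates.} We use the following consequence of the chain rule. Suppose that, in a circuit of moderate size, each gate is changed by at most $\eps^{J'}$ in $C^3$ on a unit neighborhood of the range of its arguments. For large $J'$, the output then changes by at most $\eps^{J'-C}$ in $C^3$, with $C$ independent of $J'$.

Let $F$ be a special gate, and divide a fixed large rectangle into $O(\eps^{-1-2\eta})$ equal cells $R$ with sides of order $\eps^{1+\eta}$ and $\eps^\eta$. Let $F_R$ be the Taylor polynomial of $F$ of degree $d\geq3$ at the center of $R$. On $R$ and its neighbors,
\[
\|F-F_R\|_{C^3}\le C_d\,\eps^{-4+\eta(d-2)}.
\]
For the nodes $\zeta^0<\dots<\zeta^M$ of one coordinate, set $\theta_0=\frac12$, $\theta_M=-\frac12$, and $\theta_j(\zeta)=\frac12\tanh((\zeta-\zeta^j)/\eps^3)$ for $0<j<M$. The functions $\theta_{j-1}-\theta_j$ sum to one. Their tensor products form a partition of unity $\psi_R$ with $\|\psi_R\|_{C^3}\le C\eps^{-9}$. Outside $R$ and its neighbors, $\psi_R$ is $O(e^{-c/\eps})$ in $C^3$. Hence
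\[
\Big\|F-\sum_R\psi_RF_R\Big\|_{C^3}=\Big\|\sum_R\psi_R(F-F_R)\Big\|_{C^3}\le C_d\,\eps^{-13+\eta(d-2)}.
\]
For fixed $d$, the sum $\sum_R\psi_RF_R$ is a circuit of size $O(\eps^{-1-2\eta})$ without special gates. We take $d$ large and substitute these circuits. The resulting circuit has size $O(\eps^{-1-3\eta})$.

\emph{Step 5: Passage to a network.} Insert identity gates so that edges join only consecutive layers. As the depth is bounded, the size grows by a bounded factor. We replace the output $\zeta$ of each affine gate by $\tau^{-1}\tanh(\tau\zeta)$. We write each product as $\frac14((\zeta_1+\zeta_2)^2-(\zeta_1-\zeta_2)^2)$ and replace each square $\zeta^2$ by
\[
\frac{\tanh(1+\tau\zeta)-2\tanh1+\tanh(1-\tau\zeta)}{\tau^2\tanh''(1)} .
\]
On a moderate range, the $C^3$ error of these replacements is at most $\tau$ times a moderate factor. We take $\tau$ to be a large power of $\eps$ and use the observation at the start of Step 4. Each gate is now an affine function of at most four neurons, so each edge costs a bounded number of weights. All weights are moderate, which completes the proof.
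\end{proof}

\subsection{Convergence of the algorithm}
\begin{theorem}\label{thm:conv}
Let $u_0\in H^1(\T)$, $T>0$, $\eta>0$ and $K\ge1$, and let $\net_\eps$ be as in Theorem \ref{thm:net}. There are $\beta',C>0$, depending only on $\eta,K,T,\varphi,\|u_0\|_{H^1}$ and the constants in \eqref{eq:quad}, such that the following holds for small $\eps$ and $N\ge\eps^{-\beta'}$. Every $(v,\rho)\in\net_\eps$ satisfies
\begin{equation}\label{eq:post}
\sup_{t\le T}\|v(t)-u(t)\|_{L^2}+\loss_{0,2}(v,\rho)\le C\big(\er_T(v,\rho)+\|u_0-u_0^\eps\|_{H^1}+\eps^K\big),
\end{equation}
and $\min_{\net_\eps}\er_T\le C\eps^K$. In particular, every minimizer in Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:conv}
\sup_{t\le T}\|v^*(t)-u(t)\|_{L^2}\le C\big(\|u_0-u_0^\eps\|_{H^1}+\eps^K\big)\longrightarrow0\qquad\text{as }\eps\to0 .
\end{equation}
If $T<T^*$ and $\varphi\ge0$, the same holds for minimizers among networks with one output.
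\end{theorem}
\begin{proof}
After unused neurons are deleted, $\net_\eps$ is parametrized by finitely many compact sets, so minimizers exist. As the depth is bounded, the $C^5$ norms of the networks in $\net_\eps$ are uniformly moderate. So are the $C^2$ norms of the two integrands in \eqref{eq:train}. By \eqref{eq:quad}, both quadrature errors are at most $\eps^{2K}$ if $\beta'$ is large. This bounds $\loss_{0,2}$ as claimed, and Theorem \ref{thm:stab} gives the rest of \eqref{eq:post}. By \eqref{eq:quad} with $F=1$, the sums of the quadrature weights are bounded. Hence the network in \eqref{eq:net} has $\er_T\le C\eps^K$.
\end{proof}

\begin{remark}[Rates]
Let $n=\eps^{-1-\eta}$ be the bound on the number of weights. If $u_0\in H^{1+\sigma}$ and the moments of $\varphi$ of orders $1,\dots,\lfloor\sigma\rfloor$ vanish, then $\|u_0-u_0^\eps\|_{H^1}\le C\eps^\sigma$. With $K\ge\sigma$, the loss and the error of a minimizer are
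\[
O\big(n^{-\sigma/(1+\eta)}\big).
\]
Thus smooth data allow every algebraic rate, even if the solution ceases to be Lipschitz. If $u_0'$ has bounded variation, the same bound holds with $\sigma=\frac12$. This covers all multipeakons, including peakon--antipeakon collisions.
\end{remark}

\begin{remark}[Optimality for the loss]
Fix $L,\beta,\sigma$. By rounding weights, we find $2^{C_0n\log n}$ functions that approximate the initial value of every network in $\net(L,n,n^\beta)$ within $n^{-\sigma-1}$ in $H^1$. On the other hand, the unit ball of $H^{1+\sigma}$ contains a $d$-dimensional $H^1$-ball of radius $cd^{-\sigma}$, and hence $2^d$ points at mutual distance at least $cd^{-\sigma}/2$. Take $d=\lceil C_0n\log n\rceil+1$. For large $n$, one of these points is a datum for which every network in the class has a loss of at least $c'(n\log n)^{-\sigma}$. We do not claim that the rate is optimal for the $L^2$ error itself.
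\end{remark}

\section{Discussion}\label{sec:disc}
The two kinds of singularity of the Camassa--Holm equation affect PINNs very differently. The corner of a peakon is harmless: the standard loss controls the error, and its minimizers converge. Wave breaking defeats the standard loss for networks of every size, and no Sobolev norm of the residual restores both reliability and attainability. What does restore them is a larger state space. An extra output with exact value zero keeps the loss local and of least squares type, and it selects the conservative solution. The rate of convergence is then set by the smoothness of the initial datum, whatever singularities form later.

The analysis has limits. We imposed periodicity exactly, and did not treat penalized boundary conditions such as those of \cite{BKMM}. The negative results concern losses built from the PDE residual and the $H^1$ mismatch of the data, and they do not exclude further terms such as a weak local energy balance. The estimate \eqref{eq:post} holds for any output of an optimizer in $\net_\eps$, but we have not shown that gradient based training finds a small loss, and we report no numerical experiments. The depth and the exponents $\beta,\beta'$ produced by the proofs are large. Finally, it remains to find a loss that is reliable and attainable for dissipative solutions.

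\begin{thebibliography}{99}\small
\bibitem{BKMM} G.~Bai, U.~Koley, S.~Mishra and R.~Molinaro. Physics informed neural networks (PINNs) for approximating nonlinear dispersive PDEs. \emph{J. Comput. Math.}, 39:816--847, 2021. arXiv:2104.05584.
\bibitem{BCZ} A.~Bressan, G.~Chen and Q.~Zhang. Uniqueness of conservative solutions to the Camassa--Holm equation via characteristics. \emph{Discrete Contin. Dyn. Syst.}, 35:25--42, 2015.
\bibitem{BC} A.~Bressan and A.~Constantin. Global conservative solutions of the Camassa--Holm equation. \emph{Arch. Ration. Mech. Anal.}, 183:215--239, 2007.
\bibitem{BF} A.~Bressan and M.~Fonte. An optimal transportation metric for solutions of the Camassa--Holm equation. \emph{Methods Appl. Anal.}, 12:191--219, 2005.
\bibitem{CH} R.~Camassa and D.~D. Holm. An integrable shallow water equation with peaked solitons. \emph{Phys. Rev. Lett.}, 71:1661--1664, 1993.
\bibitem{CLL} J.~Cao, B.~Li and H.~Li. A neural network method for scalar conservation laws with convergence rates for shock waves. arXiv:2604.27458, 2026.
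\bibitem{CGH} J.~A. Carrillo, K.~Grunert and H.~Holden. A Lipschitz metric for the Camassa--Holm equation. \emph{Forum Math. Sigma}, 8:e27, 2020.
\bibitem{CG} A.~Chaumet and J.~Giesselmann. Improving weak PINNs for hyperbolic conservation laws: dual norm computation, boundary conditions and systems. \emph{SMAI J. Comput. Math.}, 10, 2024.
\bibitem{CE} A.~Constantin and J.~Escher. Wave breaking for nonlinear nonlocal shallow water equations. \emph{Acta Math.}, 181:229--243, 1998.
\bibitem{CI} A.~Constantin and R.~I. Ivanov. On an integrable two-component Camassa--Holm shallow water system. \emph{Phys. Lett. A}, 372:7129--7132, 2008.
\bibitem{DLM} T.~De~Ryck, S.~Lanthaler and S.~Mishra. On the approximation of functions by tanh neural networks. \emph{Neural Networks}, 143:732--750, 2021.
\bibitem{DM} T.~De~Ryck and S.~Mishra. Numerical analysis of physics-informed neural networks and related models in physics-informed machine learning. \emph{Acta Numer.}, 33:633--713, 2024.
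\bibitem{wPINN} T.~De~Ryck, S.~Mishra and R.~Molinaro. wPINNs: weak physics informed neural networks for approximating entropy solutions of hyperbolic conservation laws. \emph{SIAM J. Numer. Anal.}, 62:811--841, 2024.
\bibitem{FMV} R.~Freire, C.~Mu\~noz and N.~Valenzuela. Error bounds for physics informed neural networks in generalized KdV equations placed on unbounded domains. arXiv:2601.00779, 2026.
\bibitem{GHR1} K.~Grunert, H.~Holden and X.~Raynaud. Global solutions for the two-component Camassa--Holm system. \emph{Comm. Partial Differential Equations}, 37:2245--2271, 2012.
\bibitem{GHR2} K.~Grunert, H.~Holden and X.~Raynaud. Periodic conservative solutions for the two-component Camassa--Holm system. arXiv:1301.1558, 2013.
\bibitem{HR} H.~Holden and X.~Raynaud. Periodic conservative solutions of the Camassa--Holm equation. \emph{Ann. Inst. Fourier}, 58:945--988, 2008.
\bibitem{Lee} J.~M. Lee. Global Lagrangian solutions of the Camassa--Holm equation. Preprint, 2017.
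\bibitem{Len} J.~Lenells. Spheres, K\"ahler geometry and the Hunter--Saxton system. \emph{Proc. R. Soc. A}, 469, 2013.
\bibitem{MM} S.~Mishra and R.~Molinaro. Estimates on the generalization error of physics-informed neural networks for approximating PDEs. \emph{IMA J. Numer. Anal.}, 43:1--43, 2023.
\bibitem{Nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.
\bibitem{Pin} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.}, 8:143--195, 1999.
\bibitem{RPK} M.~Raissi, P.~Perdikaris and G.~E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.
\bibitem{RVBP} D.~Rim, L.~Venturi, J.~Bruna and B.~Peherstorfer. Depth separation for reduced deep networks in nonlinear model reduction: distilling shock waves in nonlinear hyperbolic problems. arXiv:2007.13977, 2020.
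\bibitem{WY} L.~Wang and Z.~Yan. Data-driven peakon and periodic peakon travelling wave solutions of some nonlinear dispersive equations via deep learning. arXiv:2101.04371, 2021.
\bibitem{XZ} Z.~Xin and P.~Zhang. On the weak solutions to a shallow water equation. \emph{Comm. Pure Appl. Math.}, 53:1411--1433, 2000.
\bibitem{ZM} N.~Zhou and Z.~Ma. Capturing shock waves by relaxation neural networks. arXiv:2404.01163, 2024.
\end{thebibliography}

\end{document}
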